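# A Simulation-Based Algorithm with Minimax Constants for Finite Horizon Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— The multiplicative weights algorithm SAMW of Chang, Fu, Hu, and Marcus approaches the best value among $N$ policies at rate $\sqrt{(\ln N)/T}$, using $T$ sample paths per policy. We give a variant that suspends a policy when its weight reaches a floor. With the same simulation budget, its error is a constant multiple of $\sigma/\sqrt T$ to leading order, where $\sigma^2$ is the average variance of the simulated values. We determine the constant for the average performance over the iterations, for the estimate of the optimal value, for the selected policy, and for a finite-time upper bound. In each case we prove that no simulation-based algorithm has a smaller worst-case constant as $N$ and $T$ grow.**

***Index Terms*— stochastic dynamic programming, simulation, multiplicative weights, minimax risk, sequential tests**

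## I. Introduction

Let a controlled system evolve over $H$ periods according to $x_{t+1}=f(x_t,a_t,w_t)$, where $x_0$ is given and the disturbances $w_t$ are independent and uniform on $[0,1]$. The one-period reward $R$ takes values in $[0,1/H]$, and $\gamma\in(0,1]$ is a discount factor. One *sample path* of a policy $\pi=\{\pi_t\}$ returns the number

$$\sum_{t=0}^{H-1}\gamma^tR(x_t,\pi_t(x_t),w_t)\in[0,1], \tag{1}$$

whose mean and variance we denote by $V^\pi$ and $\sigma_\pi^2$. The functions $f$ and $R$ are accessible only by simulation. For a set $\Pi$ of $N\ge2$ policies, put

$$V^*=\max_{\pi\in\Pi}V^\pi,\qquad \sigma^2=\frac1N\sum_{\pi\in\Pi}\sigma_\pi^2\le\frac14 .$$

The task is to estimate $V^*$ and to find a policy with small *loss* $V^*-V^\pi$.

Chang, Fu, Hu, and Marcus [10] introduced Simulated Annealing Multiplicative Weights (SAMW) for this task, building on [12]. Iteration $i$ of SAMW holds a distribution $\phi^i$ on $\Pi$ and simulates a value $V_i^\pi$ for every policy, so $T$ iterations cost $NT$ paths. With parameter $\beta>1$, every optimal policy $\pi^*$ satisfies

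$$\frac1T\sum_{i=1}^TV_i^{\pi^*}\le\frac{\beta-1}{\ln\beta}\cdot\frac1T\sum_{i=1}^T\sum_{\pi}\phi^i(\pi)V_i^\pi+\frac{\ln N}{T\ln\beta}. \tag{2}$$

Their main theorem [10, Theorem 3.1] states that, for $\beta$ suitably tuned to $T$, the right side tends to $V^*$ and the distributions concentrate on optimal policies. Taking expectations in (2) bounds the average loss by a quantity of order $\sqrt{(\ln N)/T}$ at the best $\beta$.

We determine exactly what can be achieved with the same $NT$ paths. For each criterion below, the least possible worst-case value is $(c+o(1))\,\sigma/\sqrt T$ as $N,T\to\infty$ in any manner.

| Criterion | Constant $c$ |
|---|---|
| Expected loss averaged over $T$ iterations, as in (2) | $\chi=0.9025\ldots$ |
| $L^p$ error of the estimate of $V^*$ | $\kappa\sqrt p$, with $\kappa=0.3929\ldots$ |
| $L^p$ norm of the loss of the selected policy | $\sqrt{p/e}$ |
| Upper bound on that loss at confidence $1-\delta$ | $\sqrt{2\ln(1/\delta)}$ |

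Here $p\ge1$ and $\delta\in(0,1)$ are fixed, and

$$\kappa=\frac{\sqrt{2u}}{1+e^u},\qquad \chi=\sqrt{\frac2v}\,(1-e^{-v}), \tag{3}$$

where $u=0.7388\ldots$ and $v=1.2564\ldots$ are the positive roots of $(2u-1)e^u=1$ and $e^v=1+2v$. The last three constants are attained without advance knowledge of $T$ or of the variances. Almost sure convergence to $V^*$ and to the set of optimal policies is retained. Unlike (2), which holds on every sample path, the sharp bounds hold in mean or in probability.

When every policy is simulated at every iteration, a finer analysis of multiplicative weights gives average loss $\sqrt{(\ln N)/(2T)}$ [8]. A recent algorithm of Cai et al., as reported in [7], matches this to leading order without knowing $T$. Adaptive sampling is known to remove the factor $\ln N$ [2], [11]. The smallest constant of which we are aware comes from the bandit regret bound $\sqrt{2Nn}+48N$ for $n$ paths [22]. It gives expected loss $(\sqrt2+o(1))/\sqrt T$, against the classical lower bound $1/(20\sqrt T)$ [3], [6]. For $\sigma=1/2$, our matching upper and lower constants are $0.4512\ldots$ for the average loss and $0.3032\ldots$ for the selected policy.

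The closest sharp result is that of Hassidim, Kupfer, and Singer [13], whose sample complexity corresponds to the last row of the table with $\sigma=1/2$ and $\delta\to0$. The other rows are governed by error probabilities that do not tend to zero, and we know of no earlier determination of their constants. The exact selection constant for two alternatives is in [1], and variance-dependent rates are in [15]. Separating the simulated policy from the executed one, as in the first row, is studied in [4]. Estimation of a maximum mean has been analyzed with externally given samples [17], for a fixed instance as the budget grows [21], and in the small-$\delta$ limit [18].

Several ingredients are borrowed. A threshold on the weights is suggested, without analysis, at the end of [10]. Our floor is a one-sided sequential probability ratio test [20], a standard tool for searching among many distributions [9], [16]. Elimination boundaries scaled by estimated variances appear in [14], and a small random subset of the alternatives is used in [13]. The lower bound hides one good policy at a random position, as in [3], [19].

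Section II describes the algorithm, and Section III analyzes it. Section IV treats the average performance. Section V proves the lower bounds, and Section VI discusses limitations.

## II. Basic Algorithm Description

The algorithm has two parameters, a number $\alpha>0$ and an integer $r_0\ge1$. Set

$$\eta=N^{-1/9},\qquad \Lambda=\lceil\eta^{-3}\rceil,\qquad r_k=\max\{k,r_0\},\qquad L_k=\Lambda r_k^2 .$$

Each policy has a list $V_1^\pi,V_2^\pi,\ldots$ of values (1), with sample means $\Psi_i^\pi=i^{-1}\sum_{l\le i}V_l^\pi$. An entry is simulated the first time it is needed and is then stored. All paths use independent random numbers.

At the start, draw a uniformly random *pilot set* $\Pi_0\subseteq\Pi$ of size $\lceil\eta^{-5}\rceil$. Stage $k=1,2,\ldots$ consists of four steps.

1. For every $\pi$, simulate two paths outside the list, and let $Y_k^\pi$ be half the squared difference of their values. Put $Q_k^\pi=Y_1^\pi+\cdots+Y_k^\pi+k^{2/3}$ and $\beta_k^\pi=\exp(1/Q_k^\pi)$.

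2. Compute the reference level $m_k=\max_{\pi\in\Pi_0}\Psi_{L_k}^\pi$.

3. For every $\pi\notin\Pi_0$, reset the weight to $W_0^\pi=1$. For $i=1,\ldots,L_k$, update it by
$$W_i^\pi=W_{i-1}^\pi\,(\beta_k^\pi)^{V_i^\pi-m_k-1/(2r_k)}. \tag{4}$$
As soon as $W_i^\pi\le e^{-\alpha}$, stop updating and declare $\pi$ *suspended* for this stage.

4. Among the policies that are not suspended, including those in $\Pi_0$, let $\tilde\pi_k$ maximize $\Psi_{L_k}^\pi$, and let $M_k$ be the maximum.

Thus $\pi\notin\Pi_0$ is suspended in stage $k$ exactly when, for some $i\le L_k$,

$$\sum_{l=1}^i\Big(m_k+\frac1{2r_k}-V_l^\pi\Big)\ge\alpha Q_k^\pi . \tag{5}$$

This gives a sure bound in the manner of (2). If stage $k$ reads $i$ entries of the list of $\pi^*$, then $\Psi_i^{\pi^*}\le M_k+1/(2r_k)$.

The run may be interrupted after any number $n\ge N$ of paths. Let $K$ be the last completed stage, and put

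$$T=\frac nN,\qquad \epsilon=N^{-1/18}+T^{-1/12},\qquad \hat\sigma^2=\frac1N\sum_\pi Y_1^\pi,\qquad \rho=\hat\sigma\sqrt{\frac{2\alpha}T}.$$

With $h=1/(1+e^u)$, the selected policy, the estimate, and the upper bound are

$$\hat\pi=\tilde\pi_K,\qquad \hat V=\max\{M_K,\ m_K+h\rho\},\qquad U=M_K+\rho+\sqrt{\epsilon/T}. \tag{6}$$

If no stage is complete, return any policy and $\hat V=U=0$.

## III. Convergence Analysis

We write $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes constants that depend only on $\alpha$ and $p$.

Two maximal inequalities will be used. Let $X_l\in[0,1]$ be i.i.d. with mean $\mu$ and variance $\sigma_0^2$, and let $S_i=\sum_{l\le i}(\mu-X_l)$. For $b,d,x>0$,

$$P(\exists i:\ S_i\ge b+di)\le\exp\Big(-\frac{2bd}{\sigma_0^2+d}\Big), \tag{7}$$

$$P(\exists i\ge l:\ S_i\ge ix)\le e^{-2lx^2}, \tag{8}$$

and (8) also holds for $-S_i$. To see this, recall that $\ln Ee^{\lambda S_1}$ is at most $\lambda^2/8$, and is at most $\sigma_0^2\lambda^2/(2-2\lambda/3)$ for $0<\lambda<3$ [5, Ch. 2]. Hence $\exp(4xS_i-2x^2i)$ is a supermartingale, and so is $\exp(\lambda(S_i-di))$ for $\lambda=2d/(\sigma_0^2+d)$. The maximal inequality for nonnegative supermartingales gives both claims.

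Fix an optimal policy $\pi^*$. Let $V^0=\max_{\pi\in\Pi_0}V^\pi$, and let $\mathcal G$ be the $\sigma$-field generated by $\Pi_0$ and the lists of its members. Let $D_k$ be the event that $\pi^*$ is suspended in some stage $j\ge k$. Define

$$\xi_k=\max_\pi\sup_{i\ge L_k}|\Psi_i^\pi-V^\pi|,\qquad g_k=V^*-\sup_{j\ge k}m_j,\qquad G_k=g_k^+1_{D_k},$$

and $\omega_k=e^{-2k^{1/3}}+e^{-\alpha k^{2/3}}$. Note that $g_k\le1$ and that $g_k$ is $\mathcal G$-measurable.

The first lemma controls all stages from $k$ onward at once.

*Lemma 3.1:* For every $k\ge1$,

$$P(D_k\mid\mathcal G)\le\exp\{-\alpha k(2g_k-1/r_k)\}+\omega_k, \tag{9}$$

$$\|\xi_k\|_p\le C\eta/r_k,\qquad \|G_k\|_p\le C/k. \tag{10}$$

Moreover, for all $j\ge k$ and $y\ge0$,

$$V^*-G_k-2\xi_k\le M_j\le V^{\tilde\pi_j}+\xi_k, \tag{11}$$

$$\big|\max\{M_j,m_j+y\}-V^*\big|\le y1_{\{g_k<y\}}+(g_k-y)^+1_{D_k}+2\xi_k. \tag{12}$$

*Proof:* Put $d=g_k-1/(2r_k)$. Inequality (9) is trivial if $\pi^*\in\Pi_0$ or $d\le0$. Otherwise, given $\mathcal G$, the paths of $\pi^*$ have their original law. Since $r_j$ and $Q_j^{\pi^*}$ are nondecreasing in $j$, (5) shows that on $D_k$

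$$\sum_{l\le i}(V^*-V_l^{\pi^*})\ge\alpha Q_k^{\pi^*}+di\quad\text{for some } i .$$

The variables $Y_j^{\pi^*}$ lie in $[0,1/2]$ and have mean $\sigma_{\pi^*}^2$. Let $d_0=k^{-1/3}/2$. By Hoeffding's inequality, $Q_k^{\pi^*}\ge k(\sigma_{\pi^*}^2+d_0)$ except with probability at most $e^{-2k^{1/3}}$. Apply (7) with intercept $\alpha k(\sigma_{\pi^*}^2+d_0)$ and slope $\min\{d,d_0\}$. The crossing probability is at most

$$e^{-2\alpha k\min\{d,d_0\}}\le e^{-2\alpha kd}+e^{-\alpha k^{2/3}},$$

which proves (9).

By (8), $P(\xi_k>x)\le2Ne^{-2L_kx^2}$. Integration gives $\|\xi_k\|_p\le C\sqrt{\ln(2N)/L_k}$, and $\ln(2N)\le10/\eta$ yields the first part of (10). For the second part, (9) and $k\le r_k$ give

$$EG_k^p\le\sup_{g\ge0}g^pe^{\alpha-2\alpha kg}+\omega_k\le Ck^{-p}.$$

For $j\ge k$ we have $|m_j-V^0|\le\xi_k$. Therefore

$$g_k\ge-\xi_k,\qquad V^*-g_k-2\xi_k\le m_j\le V^*-g_k .$$

Also $m_j\le M_j\le V^{\tilde\pi_j}+\xi_k$ always, and $M_j\ge V^*-\xi_k$ outside $D_k$. These facts give (11).

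They also show that $\max\{M_j,m_j+y\}$ exceeds $V^*$ by at most $\max\{\xi_k,y-g_k\}\le y1_{\{g_k<y\}}+\xi_k$. It falls short of $V^*$ by at most $\xi_k$ outside $D_k$, and by at most $g_k-y+2\xi_k$ on $D_k$. This proves (12). ∎

The next lemma counts paths. The boundaries (5) of successive stages are essentially nested, so the first $k$ stages together cost no more, to leading order, than the bound for stage $k$ alone.

*Lemma 3.2:* Let $n_k$ be the number of paths simulated in stages $1,\ldots,k$. Then $n_k\le3\Lambda Nr_k^2$ always. With probability at least $1-Ce^{-1/(40\eta)}$,

$$n_k\le N\big(2\alpha\sigma^2kr_k+C_0\eta r_k^2+C_0r_k^{5/3}\big), \tag{13}$$

where $C_0>0$ depends only on $\alpha$.

*Proof:* The first claim follows from $n_k\le N(L_k+2k)$. Write $r=r_k$, and call a stage $j\le k$ *recent* if $r_j\ge\eta^2r$. We discard three events.

The first is that more than $\eta^4N$ policies have $V^\pi>V^0$. In that case $\Pi_0$ misses the best $\lceil\eta^4N\rceil$ policies, which has probability at most $(1-\eta^4)^{\eta^{-5}}\le e^{-1/\eta}$.

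The second is that $m_j<V^0-\eta/(4r_j)$ in some recent stage. Cover the integers in $[\eta^2r,r]$ by at most $1+2\log_2(1/\eta)$ blocks $[b,2b)$ with $b$ an integer. Given $\Pi_0$, apply (8) to its best member with $l=\Lambda b^2$ and $x=\eta/(8b)$. Each block contributes probability at most $e^{-\Lambda\eta^2/32}\le e^{-1/(32\eta)}$.

To define the third event, put $d=(1-\eta/2)/(2r)$ and, for every $\pi\in\Pi$,

$$\tau^\pi=L_k\wedge\min\Big\{i:\ \sum_{l\le i}(V^\pi+d-V_l^\pi)\ge\alpha Q_k^\pi\Big\}.$$

The summands have mean $d$, are at most $2$, and are independent of $Q_k^\pi$. Wald's identity gives $dE\tau^\pi\le\alpha(k\sigma_\pi^2+k^{2/3})+2$. Since $1/d\le2r(1+\eta)$,

$$E\tau^\pi\le2\alpha\sigma_\pi^2kr+C\eta r^2+Cr^{5/3}.$$

The $\tau^\pi$ are independent and lie in $[0,2\eta^{-3}r^2]$. The third event is that their sum exceeds its mean by $\eta Nr^2$. By Hoeffding's inequality, it has probability at most $e^{-\eta^8N/2}=e^{-1/(2\eta)}$.

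Suppose that none of the three events occurs. The paths fall into four groups.

- Step 1 uses $2Nk$ paths.
- Stages that are not recent read only the first $\Lambda\eta^4r^2\le2\eta r^2$ entries of each list.
- At most $3\eta^4N$ policies belong to $\Pi_0$ or have $V^\pi>V^0$. Their lists use at most $3\eta^4NL_k\le6\eta Nr^2$ paths.
- Any other policy satisfies $m_j+1/(2r_j)\ge V^\pi+d$ and $Q_j^\pi\le Q_k^\pi$ in every recent stage $j$. By (5), these stages read only the first $\tau^\pi$ entries of its list.

Adding the four counts gives (13). ∎

*Theorem 3.1:* Let $r_0=1$, $p\ge1$, and $\delta\in(0,1)$. For every problem and every $n=NT\ge N$, the outputs (6) have the following properties.

(a) If $\alpha=pu$, then
$$\|\hat V-V^*\|_p\le\frac{\kappa\sqrt p\,\sigma+C\epsilon}{\sqrt T}.$$

(b) If $\alpha=p/2$, then
$$\|V^*-V^{\hat\pi}\|_p\le\frac{\sqrt{p/e}\,\sigma+C\epsilon}{\sqrt T}.$$

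(c) If $\alpha=\ln(1/\delta)$, then with probability at least $1-\delta-C\sqrt\epsilon$,
$$V^*\le U\le V^{\hat\pi}+\frac{\sigma\sqrt{2\ln(1/\delta)}+C\sqrt\epsilon}{\sqrt T}.$$

(d) For every $\alpha>0$ and every fixed problem, a.s. as $n\to\infty$, the quantities $M_K$, $\hat V$, and $U$ tend to $V^*$, and $\hat\pi$ is eventually optimal.

*Proof:* We begin with a crude bound. Let $Z$ be the largest of $V^*-V^{\hat\pi}$, $|M_K-V^*|$, $|\hat V-V^*|$, and $|U-V^*|$, with $M_0=0$. Put $k'=\lfloor\sqrt{T/(3\Lambda)}\rfloor$. If $k'\ge1$, then $K\ge k'$ by Lemma 3.2, and (11) gives $Z\le G_{k'}+3\xi_{k'}+C/\sqrt T$. If $k'=0$, then $Z\le C$ and $T<3\Lambda$. By (10), in both cases and for every $p$,

$$\|Z\|_p\le C\sqrt{\Lambda/T}. \tag{14}$$

For a fixed problem this makes $EZ^4$ summable over $n$, which proves (d).

Now let $k$ be the largest positive integer with

$$k^2(2\alpha\sigma^2+C_0\eta+C_0k^{-1/3})\le T .$$

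If there is none, then $T\le C$, and (a)–(c) hold after enlarging $C$. Otherwise, maximality gives $T<(k+1)^2(2\alpha\sigma^2+C_0\eta+C_0k^{-1/3})$. Hence $1/k\le C/\sqrt T$, and

$$\sigma\sqrt{2\alpha}\le\frac{\sqrt T}k\le\sigma\sqrt{2\alpha}+C\epsilon. \tag{15}$$

The variable $\hat\sigma^2$ has mean $\sigma^2$ and is an average of $N$ independent bounded variables. Thus $\|\hat\sigma-\sigma\|_p\le\|\hat\sigma^2-\sigma^2\|_p^{1/2}\le CN^{-1/4}$. Put $X=|\rho-1/k|+3\xi_k$. By (10) and (15),

$$\|X\|_p+\omega_k^{1/p}\le C\epsilon/\sqrt T. \tag{16}$$

Let $A=\{K\ge k\}$. Lemma 3.2 gives $P(A^c)\le Ce^{-1/(40\eta)}$. By (14) and the Cauchy–Schwarz inequality,

$$\|Z1_{A^c}\|_p\le C\sqrt{\Lambda/T}\,P(A^c)^{1/(2p)}\le C\eta/\sqrt T .$$

It therefore suffices to work on $A$, where (11) and (12) apply with $j=K$.

For (a), use (12) with $y=h/k$. It gives $|\hat V-V^*|\le\Gamma+X$, where

$$\Gamma=(h/k)1_{\{g_k<h/k\}}+(g_k-h/k)^+1_{D_k}.$$

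The equation for $u$ implies $1-h=1/(2u)$. Hence $(z-h)e^{-u(2z-1)}$ is largest at $z=1$, where it equals $(1-h)e^{-u}=h$. By (9) with $z=kg_k$, we obtain $E[\Gamma^p\mid\mathcal G]\le(h/k)^p+\omega_k$, whether or not $g_k<h/k$. Since $h\sqrt{2pu}=\kappa\sqrt p$, (15) and (16) give (a).

For (b), (11) gives $V^*-V^{\hat\pi}\le G_k+X$. Since $ze^{-(2z-1)/2}\le e^{-1/2}$, (9) yields $EG_k^p\le(e^{-1/2}/k)^p+\omega_k$. Again (15) and (16) finish the argument.

For (c), (9) gives $P(G_k>1/k)\le\delta+\omega_k$. Markov's inequality gives $P(X>\sqrt{\epsilon/T})\le C\sqrt\epsilon$. On $A$, and outside these two events, (11) implies

$$V^*\le M_K+\frac1k+2\xi_k\le U\le V^{\hat\pi}+\frac1k+2\sqrt{\epsilon/T}.$$

Together with (15), this proves (c). ∎

## IV. Convergence of the On-Line Version of the Algorithm

We return to the average in (2). There are $T$ iterations, each allowed $N$ paths, and the policy $\hat\pi_i$ of iteration $i$ must be chosen from the earlier iterations. For SAMW, with $\hat\pi_i$ drawn from $\phi^i$, the two averages in (2) have expectations $V^*$ and $T^{-1}\sum_iEV^{\hat\pi_i}$.

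As in [10, Theorem 3.1], the tuning may now depend on $T$. We also use a number $s\in(0,1/2]$ with $\sigma\le s$. The choice $s=1/2$ is always valid. In this section $C$ may depend on $s$.

Put $T_0=\lceil\epsilon T\rceil$. The *on-line version* makes two independent runs of the algorithm.

- The first run has parameters $(\alpha,r_0)=(2,1)$ and receives the paths of iterations $1,\ldots,T_0$.
- The second run has $\alpha=v$ and $r_0=\lceil s^{-1}\sqrt{T/(2v)}\rceil$ and receives all later paths.

From here on, $r_0$ and the notation of Section III refer to the second run. Put $k_0=\lceil\epsilon r_0/2\rceil$. If $i>2T_0$ and the second run has completed stage $k_0$, then $\hat\pi_i$ is its current selection. Otherwise $\hat\pi_i$ is the latest selection of the first run.

*Theorem 4.1:* For every problem with $\sigma\le s$ and every $T\ge1$, the on-line version satisfies

$$V^*\le\frac1T\sum_{i=1}^TEV^{\hat\pi_i}+\frac{\chi s+C\sqrt\epsilon}{\sqrt T}. \tag{17}$$

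For a fixed problem, a.s. as $T\to\infty$, we have $T^{-1}\sum_{i\le T}V^{\hat\pi_i}\to V^*$, and $\hat\pi_T$ is eventually optimal.

*Proof:* Write $\ell_i=V^*-V^{\hat\pi_i}$. Apply Theorem 3.1(b) with $p=4$ to the first run, and (10)–(11) with $k=k_0$ to the second. This gives

$$\|\ell_i\|_4\le\frac C{\sqrt i}\quad(i\le2T_0),\qquad \|\ell_i\|_4\le\frac C{\epsilon\sqrt T}\quad(i>2T_0). \tag{18}$$

Since $1/\epsilon\le N^{1/18}$, the fourth moments of $\ell_T$ and of $T^{-1}\sum_i\ell_i$ are summable over $T$. This proves the almost sure assertions.

The bounds (18) also prove (17) whenever $\epsilon$ exceeds a fixed positive constant. We may therefore assume that $\epsilon$ is small. The iterations $i\le2T_0$ contribute at most $C\sqrt{\epsilon T}$ to $\sum_iE\ell_i$.

For $2T_0<i\le T$, put

$$k_i=\Big\lceil\frac{r_0(i-2T_0)}T+\frac{\epsilon r_0}2\Big\rceil ,$$

so that $k_0\le k_i\le r_0$. We have $2vs^2r_0^2\le T+C\sqrt T$ and $\eta+T^{-1/6}\le\epsilon^2$. Thus the right side of (13) at $k=k_i$ is at most

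$$N\big(i-2T_0+\epsilon T/2+C\epsilon^2T\big)\le N(i-1-T_0).$$

Hence stage $k_i$ is complete before iteration $i$, except with probability at most $Ce^{-1/(40\eta)}$. By (18), the Cauchy–Schwarz inequality, and $\epsilon\ge\sqrt\eta$, the exceptional event contributes at most $C\eta/\sqrt T$ to $E\ell_i$.

The level $m_k$ is the same for all $k\le r_0$, so $g_k$ has a common value $g$ for these $k$. Define the nonincreasing function

$$\varphi(x)=g^+\min\{1,\ e^{-vx(2r_0g-1)}\},\qquad x\ge0.$$

Since $k_0\ge T^{5/12}/C$, we have $\omega_{k_i}\le C/T$. Lemma 3.1 now gives $E\ell_i\le E\varphi(k_i/r_0)+C\epsilon/\sqrt T$. Because $k_i/r_0\ge(i-2T_0)/T$,

$$\frac1T\sum_{i>2T_0}E\ell_i\le E\int_0^1\varphi(x)\,dx+\frac{C\epsilon}{\sqrt T}. \tag{19}$$

Put $z=v(2r_0g-1)$. If $z>0$, the integral equals $F(z)/(2vr_0)$, where

$$F(z)=\Big(1+\frac vz\Big)(1-e^{-z}),\qquad F'(z)=e^{-z}\Big(1-v\,\frac{e^z-1-z}{z^2}\Big).$$

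If $z\le0$, the integral is at most $1/(2r_0)=F(0+)/(2vr_0)$. The ratio $(e^z-1-z)/z^2$ increases on $(0,\infty)$ and equals $1/v$ at $z=v$. So the maximum of $F$ is $F(v)=2(1-e^{-v})$.

The integral in (19) is therefore at most $(1-e^{-v})/(vr_0)\le\chi s/\sqrt T$, and (17) follows. ∎

## V. A Least Favorable Example

Fix $s\in(0,1/2]$. For each $N$, take any numbers $s_\pi\in[0,1/2]$ with $N^{-1}\sum_\pi s_\pi^2=s^2$. Let $\mathcal M$ be the class of problems with $\sigma_\pi\le s_\pi$ for all $\pi$.

A competing algorithm may know $T$ and the $s_\pi$, may randomize, and may observe entire paths. It may also choose the disturbances $w_t$, so common random numbers and stratification are allowed. All limits below are taken as $N,T\to\infty$.

Let $\gamma=1$, let $H$ be arbitrary, and let the policies take distinct first actions. Divide $[0,1]$ into $J$ equal cells, and take a table of signs $z(\pi,j)\in\{-1,1\}$. When $w_0$ lies in cell $j$, policy $\pi$ earns $(1/2+s_\pi z(\pi,j))/H$ in every period, and the state records only this number. Every table defines a problem in $\mathcal M$, and one path reveals at most one entry of the table.

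Fix $\theta>0$, and define

$$\Delta=\frac{\theta s}{\sqrt T},\qquad \Pi'=\{\pi:s_\pi^2\ge\Delta\},\qquad S=\sum_{\pi\in\Pi'}s_\pi^2 .$$

For $\pi\in\Pi'$, put $q_\pi=s_\pi^2/S$ and $b_\pi=\Delta/s_\pi$. Since $N(s^2-\Delta)\le S\le Ns^2$,

$$b_\pi\le\sqrt\Delta\to0,\qquad q:=\max_\pi q_\pi=O(1/N),\qquad NTq_\pi b_\pi^2=\frac{NT\Delta^2}S\to\theta^2. \tag{20}$$

Under $P_0$, the entries of the table are independent fair signs. Under $P_\pi$, for $\pi\in\Pi'$, the entries in row $\pi$ have mean $b_\pi$ instead. Thus the nominal value of every policy is $1/2$, except that $\pi$ has nominal value $1/2+\Delta$ under $P_\pi$. We take $J$ so large that the maximum deviation of the true values from the nominal ones has $L^p$ norm $o(\Delta)$, uniformly over these measures.

On the observations of an algorithm, the likelihood ratio of $P_\pi$ to $P_0$ is $\mathcal L_\pi=\prod(1+b_\pi z)$. The product runs over the distinct entries revealed in row $\pi$.

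*Lemma 5.1:* Suppose an algorithm selects $\hat\pi$ after at most $xNT$ paths, where $0\le x\le1$. There is an event $B$, determined by its observations, with $P_0(B)\ge1-o(1)$, on which

$$\sum_{\pi\in\Pi'\setminus\{\hat\pi\}}q_\pi\mathcal L_\pi\ge e^{-x\theta^2/2}-o(1).$$

The $o(1)$ terms are uniform in $x$ and in the algorithm.

*Proof:* For a sign $z$, we have $\ln(1+bz)=\frac12\ln(1-b^2)+z\operatorname{artanh}b$. Split $\sum_\pi q_\pi\ln\mathcal L_\pi$ accordingly.

By (20), the first terms total at least $-x\theta^2/2-o(1)$, however the paths are allocated. Under $P_0$, the second terms form a martingale with variance at most

$$NT\max_\pi(q_\pi\operatorname{artanh}b_\pi)^2=O(1/N).$$

Let $B$ be the event that this martingale ends above $-N^{-1/4}$ and that every $\mathcal L_\pi$ is at most $N^2$. Since $E_0\mathcal L_\pi=1$, the inequalities of Chebyshev and Markov give $P_0(B)\to1$.

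Apply the weighted arithmetic–geometric mean inequality, after replacing $\mathcal L_{\hat\pi}$ by $1$ if $\hat\pi\in\Pi'$. On $B$,

$$q+\sum_{\pi\ne\hat\pi}q_\pi\mathcal L_\pi\ge\exp\Big(\sum_\pi q_\pi\ln\mathcal L_\pi-2q\ln N\Big)\ge e^{-x\theta^2/2-o(1)}.\qquad∎$$

*Theorem 5.1:* Fix $p\ge1$ and $y>0$. Every algorithm that outputs $\hat V$ and $\hat\pi$ after at most $NT$ paths satisfies

$$\sup_{\mathcal M}\|\hat V-V^*\|_p\ge\frac{\kappa\sqrt p\,s-o(1)}{\sqrt T}, \tag{21}$$

$$\sup_{\mathcal M}\|V^*-V^{\hat\pi}\|_p\ge\frac{\sqrt{p/e}\,s-o(1)}{\sqrt T}, \tag{22}$$

$$\sup_{\mathcal M}P\Big(V^*-V^{\hat\pi}>\frac{ys}{\sqrt T}\Big)\ge e^{-y^2/2}-o(1). \tag{23}$$

Every algorithm that selects $\hat\pi_i$ after at most $Ni$ paths, for $i=1,\ldots,T$, satisfies

$$\sup_{\mathcal M}\Big(V^*-\frac1T\sum_{i=1}^TEV^{\hat\pi_i}\Big)\ge\frac{\chi s-o(1)}{\sqrt T}. \tag{24}$$

Consequently, the constants in Theorems 3.1 and 4.1 are the best possible.

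*Proof:* A supremum over $\mathcal M$ is at least any average over tables. By the choice of $J$, we may use nominal values at a cost of $o(\Delta)$. Lemma 5.1 gives

$$\sum_\pi q_\pi P_\pi(\hat\pi\ne\pi)=E_0\sum_{\pi\ne\hat\pi}q_\pi\mathcal L_\pi\ge e^{-x\theta^2/2}-o(1). \tag{25}$$

Under $P_\pi$, the nominal loss on $\{\hat\pi\ne\pi\}$ is $\Delta$. Taking $x=1$ and $\theta=\sqrt p$ proves (22). Taking $x=1$ and $\theta>y$, and then letting $\theta\downarrow y$, proves (23).

For (24), take $\theta=\sqrt{2v}$ and apply (25) with $x=i/T$ for each $i$. The average loss is at least

$$\Delta\Big(\int_0^1e^{-vx}dx-o(1)\Big)=\frac{\chi s-o(1)}{\sqrt T}.$$

For (21), take $x=1$ and $\theta=\sqrt{2pu}$. Let $r$ be the largest nominal $L^p$ error under $P_0$ and the $P_\pi$. Then $r^p\ge E_0|\hat V-\tfrac12|^p$. By Lemma 5.1,

$$r^p\ge\sum_\pi q_\pi E_\pi|\hat V-\tfrac12-\Delta|^p\ge(e^{-pu}-o(1))\,E_0\big[|\hat V-\tfrac12-\Delta|^p1_B\big].$$

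Minkowski's inequality on $B$ now gives $\Delta P_0(B)^{1/p}\le r(1+e^u+o(1))$. By (3), this is (21). ∎

## VI. Concluding Remarks

The bounds match because of a tangency. At a given budget, Lemma 5.1 says that a policy with standardized advantage $\theta$ is missed with probability at least about $e^{-\theta^2/2}$. Inequality (9) bounds the logarithm of this probability by a tangent line to $-\theta^2/2$. The parameter $\alpha$ places the point of contact at the advantage that is worst for the chosen criterion. Different criteria therefore use different values of $\alpha$, and we do not claim that one value serves them all.

The upper bounds hold for every $N$ and $T$ and are $O(1/\sqrt T)$ uniformly in $N$. Their constants are shown to be sharp only when both quantities grow. The remainder $\epsilon$ decays slowly and has not been optimized, so the theorems do not establish a practical advantage on small policy sets. When several policies are optimal, we prove that the selection is eventually optimal, but not that it settles on a single policy.

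Two questions remain open. Common random numbers cannot improve the worst case, by Theorem 5.1, but they may improve the constant for strongly correlated policies. Also, if every simulated path is charged its own loss, as in a bandit problem, then (25) still gives the lower constant $\chi$, but Theorem 4.1 does not supply a matching upper bound.
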